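# Approximate Leave-One-Out Without Smoothness or Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of the form
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \sum_{j=1}^n\ell(x_j^\top\beta;y_j)+R(\beta),\tag{1}$$
with a convex loss $\ell$ and a convex regularizer $R$. Wang, Zhou, Lu, Maleki and Mirrokni introduced primal and dual approximations (ALO) of leave-one-out cross validation. They proved that the two agree when $\ell$ and $R$ are twice differentiable. We extend this equivalence to arbitrary convex $\ell$ and $R$, under a regularity condition that holds generically. We then bound the error of ALO for Gaussian designs and their locally bounded reweightings. The bound needs neither smoothness nor strong convexity, and its constant does not depend on $R$, on $p$, or on the covariance. It gives an $O_P(n^{-1/2})$ error in the leave-one-out prediction whenever the predictions stay bounded and a positive fraction of the residuals fall where the loss is curved. The order of the bound is optimal, and some curvature condition is necessary.

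## 1 Introduction

### 1.1 Motivation

Leave-one-out cross validation (LOOCV) is a natural way to tune (1) when $p$ is comparable to $n$, but it takes $n$ refits. ALO replaces each refit by a linearization at the full-data solution. Wang et al. [1] derived ALO formulas for nonsmooth problems from the primal and from the dual. Their equivalence theorem identifies the two, and so transfers to both the accuracy guarantee of Rahnama Rad and Maleki [3]. It requires twice differentiability, which excludes the problems the formulas were designed for.

Later work established accuracy for the elastic net [4] and for block penalties with a ridge term [5, 7]. The most general result we know is due to Bellec [6]. For Gaussian single-index models with $p=O(n)$, he bounds the mean squared difference between the ALO and LOOCV predictions by $O(1/n)$. The loss must have a bounded Lipschitz derivative, and $R$ must be finite and strongly convex with modulus of order $n$. This rules out norms, seminorms, constraints, and losses with kinks.

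We make three contributions.

1. The primal and dual approximations agree for arbitrary convex losses and regularizers, which may be nonsmooth simultaneously (Theorem 1).
2. Their error obeys a bound of order $1/n$ in truncated mean square, uniformly over convex regularizers, dimensions and covariances (Theorem 2). The loss may have kinks, flat pieces and an unbounded derivative. Theorem 3 gives the asymptotic consequence. Corollary 5 verifies its hypotheses for the LASSO, the fused LASSO and the nuclear norm without a ridge term.
3. The order $1/n$ cannot be improved (Proposition 4).

### 1.2 Other Related Work

A proximal derivation of ALO appears in [2], and a formulation through Jacobians in [9]. Quadratic surrogates restricted to affine subspaces are suggested, but not analyzed, in [1, §5]. We construct them from Rockafellar's generalized second derivatives [10], using Minty's parametrization [11]. A related curvature matrix for strongly convex $R$ is built in [6].

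For squared loss, some results without strong convexity are known. Bellec [8] estimates the out-of-sample error for arbitrary convex penalties by a degrees-of-freedom correction. Under Gaussian noise, [5, Proposition 2.1] rotates all $n$ rows to show that the leverages concentrate. Neither result compares ALO with the leave-one-out predictions.

We also use rotations, but of two or four rows only. The argument is modeled on the Herschel–Maxwell characterization of the Gaussian law. Lemma 4 below is a Korn-type inequality, related to the almost-Schur lemma [12].

### 1.3 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and for the Lebesgue measure of a set. The operator norm is $\|\cdot\|$. The matrix $X$ has rows $x_j^\top$, and $\ell_j=\ell(\cdot;y_j)$. The Fenchel conjugate of $f$ is $f^*$, and its proximal map is $\operatorname{prox}_f$. A function is coercive if it tends to $+\infty$ at infinity.

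## 2 Preliminaries

### 2.1 Problem Description

Each $\ell_j:\mathbb R\to\mathbb R$ is convex. The regularizer $R$ is closed, proper and convex, and includes the tuning parameter. Let $\hat\beta^{/i}$ minimize (1) with the $i$th loss deleted, and put $\hat y^{/i}=x_i^\top\hat\beta^{/i}$. We assume that $\hat\beta$ and the $\hat\beta^{/i}$ exist. They need not be unique: any measurable choice that treats the observations symmetrically is allowed.

Given an error function $d$ and approximations $\tilde y^{/i}$ of $\hat y^{/i}$, set
$$\mathrm{loo}=\frac1n\sum_i d(y_i,\hat y^{/i}),\qquad \mathrm{alo}=\frac1n\sum_i d(y_i,\tilde y^{/i}).$$

### 2.2 Primal and Dual Correspondence

The dual of (1) minimizes $\sum_j\ell_j^*(-\theta_j)+R^*(X^\top\theta)$. Put $\hat u=X\hat\beta$. Since the losses are finite, there is a $\hat\theta$ with
$$X^\top\hat\theta\in\partial R(\hat\beta),\qquad -\hat\theta_j\in\partial\ell_j(\hat u_j)\quad(1\le j\le n).\tag{2}$$
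We call $(\hat\beta,\hat\theta)$ an *optimal pair*, and choose $\hat\theta$ measurably and symmetrically as well.

## 3 Approximation in the Dual Domain

We adapt the virtual observation of [1, §3]. Replace the $i$th loss by a squared loss with a free response $t$:
$$V_i(t)=\inf_\beta\Big\{\tfrac12(t-x_i^\top\beta)^2+\sum_{j\ne i}\ell_j(x_j^\top\beta)+R(\beta)\Big\},\qquad q_i=V_i'.$$
This is the Moreau envelope of a convex function, which has an affine minorant by (2). So $q_i$ is nondecreasing and 1-Lipschitz, and $q_i(t)=t-x_i^\top\beta$ for any minimizer $\beta$.

The vector $\hat\beta$ is a minimizer at $\hat t_i=\hat u_i+\hat\theta_i$, and $\hat\beta^{/i}$ is one at $t=\hat y^{/i}$. Hence
$$q_i(\hat t_i)=\hat\theta_i,\qquad q_i(\hat y^{/i})=0.\tag{3}$$
One Newton step from $\hat t_i$ gives the dual approximation
$$\tilde y^{/i}=\hat u_i-a_i\hat\theta_i,\qquad a_i=\frac1{q_i'(\hat t_i)}-1.\tag{4}$$
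If $q_i'(\hat t_i)$ vanishes or does not exist, we put $a_i=\infty$ and give $\tilde y^{/i}$ an arbitrary value. For squared loss, $\hat t_i=y_i$ and (4) is the dual formula of [1].

## 4 Approximation in the Primal Domain

Let $f$ be closed, proper and convex, and let $v\in\partial f(z)$. Suppose $\operatorname{prox}_f$ is differentiable at $z+v$. Its Jacobian $P$ is symmetric, with $0\preceq P\preceq I$. The *surrogate* of $f$ at $(z,v)$ is
$$\tilde f(z+b)=\begin{cases}f(z)+v^\top b+\frac12b^\top(P^+-I)b,&b\in\operatorname{range}P,\\+\infty,&\text{otherwise,}\end{cases}$$
where $P^+$ is the pseudoinverse. The graph of $\partial\tilde f$ is the plane $\{(z+P\xi,\ v+(I-P)\xi)\}$, which is tangent to the graph of $\partial f$. For twice differentiable $f$, the surrogate is the second-order Taylor polynomial.

The *surrogate problem* replaces $R$ and every $\ell_j$ by their surrogates at the points in (2). With observation $i$ deleted, its objective at $\hat\beta+b$ is
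$$\text{const}+\hat\theta_ix_i^\top b+\tfrac12\Omega_i(b).$$
Here $\Omega_i$ is a nonnegative quadratic form on a subspace, and is $+\infty$ elsewhere. Define
$$a_i^{\mathrm P}=\sup_b\{2x_i^\top b-\Omega_i(b)\}\in[0,\infty].\tag{5}$$
If $a_i^{\mathrm P}<\infty$, minimizers exist and all predict $\hat u_i-a_i^{\mathrm P}\hat\theta_i$. This is the primal approximation.

At a kink of a scalar function, with an interior subgradient, we have $P=0$. The surrogate then freezes the corresponding coordinate of $\beta$ or of $X\beta$. Block inversion in (5) therefore gives the two smoothing limits computed in [1, §4].

## 5 Equivalence Between Primal and Dual Methods

Call an optimal pair *regular* if all the surrogates exist and the surrogate problem has no other optimal pair.

**Theorem 1.**

(a) *If $f$ has a surrogate at $(z,v)$, then $f^*$ has one at $(v,z)$, equal to $(\tilde f)^*$. Thus the dual of the surrogate problem is the surrogate of the dual problem.*

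(b) *At a regular pair, $q_i'(\hat t_i)$ exists and $a_i=a_i^{\mathrm P}$ for every $i$.*

(c) *Fix the losses and $R$. For almost every $X$ and $\lambda>0$, every optimal pair for the regularizer $\lambda R$ with $\hat\theta^\top X\hat\beta\neq0$ is regular. If $\ell(u;y)=\psi(y-u)$, then for almost every $(X,y)$, every optimal pair for $R$ with $\hat\theta\ne0$ is regular.*

The proof is in Appendix A. For a smooth nonquadratic loss, the dual method of [1] first expands the loss and then rescales the rows. Neither step changes the surrogate problem in $\beta$, so (b) covers that method too.

## 6 Accuracy of the Approximation

### 6.1 Model

**Assumption 1.** The loss is $\ell(u;y)=\psi(y-u)$. The deterministic convex functions $\psi$ and $R$ are bounded below, and at least one is coercive. The observations are i.i.d., with a density $\rho$ relative to $\mathcal N(0,\Sigma)\otimes\nu$, where $\Sigma\succ0$. The measure $\nu$ is Lebesgue measure (*regression*) or the point mass at zero (*classification*). There are a seminorm $N$ and a function $M$ such that, for every $K>0$,
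$$1/M(K)\le\rho(x,y)\le M(K)\qquad\text{whenever }N(x)\le K,\ |y|\le K.$$

For example, let $y=x^\top\beta^*+\varepsilon$, with Gaussian $x$ and independent noise that has a positive continuous density. Then the condition on $\rho$ holds with $N(x)=|x^\top\beta^*|$.

A margin loss $\varphi(b\,z^\top\beta)$ with label $b=\pm1$ takes this form with $x=bz$, $y=0$ and $\psi(r)=\varphi(-r)$. The logistic model is covered. So is the mixture $z\mid b\sim\mathcal N(b\mu,\Sigma)$ with $\mu^\top\Sigma^{-1}\mu$ bounded.

**Definition.** A point $r$ is *curved* if $\psi$ is $C^2$ near $r$, $\psi''(r)>0$ and $\psi'(r)\ne0$. Put $\gamma(r)=(-r,\psi'(r))^\top$.

- In regression, let $k=1$. An *anchor* is a curved point.
- In classification, let $k=3$. An *anchor* is a triple of curved points at which the vectors $\gamma$ are pairwise linearly independent and the matrices $(\gamma\gamma^\top)'$ are linearly independent.

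Fix $K>0$ and a compact set $\mathcal A$ of anchors. With $\hat r=y-\hat u$, define
$$\mathcal B=\{j:\ N(x_j),\,|y_j|,\,|\hat r_j|\le K\},$$
$$\hat\kappa=n^{-k}\,\#\{(j_1,\dots,j_k)\in\mathcal B^k:(\hat r_{j_1},\dots,\hat r_{j_k})\in\mathcal A\}.$$
In regression, $\hat\kappa$ is the fraction of observations that are bounded and have their residual in $\mathcal A$.

### 6.2 Error Bounds

**Theorem 2.** *Under Assumption 1,*
$$\mathbb E\bigg[\frac{\hat\kappa}n\sum_{i\in\mathcal B:\ a_i\le K}\min\big\{1,(\tilde y^{/i}-\hat y^{/i})^2\big\}\bigg]\le\frac Cn.\tag{6}$$
*The constant $C$ depends only on $\psi,M,\mathcal A$ and $K$. In particular, it does not depend on $R$, $p$ or $\Sigma$.*

The next theorem needs no hypothesis on the weights $a_i$.

**Theorem 3.** *Let Assumption 1 hold for each $n$, with $\psi$ and $M$ fixed and everything else allowed to vary. Suppose that*

(i) *$y_1$, $N(x_1)$, $\hat r_1$ and $\hat y^{/1}$ are $O_P(1)$;*

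(ii) *for each $\alpha>0$ there are $\mathcal A$, $K$ and $\kappa_0>0$ with $\limsup_n\mathbb P(\hat\kappa<\kappa_0)\le\alpha$.*

*Then $a_1=O_P(1)$ and*
$$\tilde y^{/1}-\hat y^{/1}=O_P(n^{-1/2}).$$
*Moreover, $\mathbb E|\mathrm{alo}-\mathrm{loo}|\to0$ for every bounded continuous $d$.*

**Proposition 4.** *Take squared loss, $p=\lfloor n/2\rfloor$, and independent $x\sim\mathcal N(0,I)$ and $y\sim\mathcal N(0,1)$. Let $N=0$, $\mathcal A=[1,2]$ and $K=10$. For all large $n$ there is a separable convex $R$ for which the left side of (6) is at least $c/n$, where $c>0$ is absolute.*

The proofs are in Appendices B and C. The idea is to give $k+1$ observations free responses and consider the Jacobian $J$ of their dual variables.

1. Convexity limits the total influence of one observation on all the others. By exchangeability, the off-diagonal entries of $J$ are small.
2. Gaussian rows can be rotated, so this holds in many orthonormal frames. Hence $J$ is nearly a multiple of the identity.
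3. Since $J$ is a Hessian, that multiple is nearly constant. So $q_i$ is nearly affine, and the Newton step (4) is accurate.

## 7 Applications

### 7.1 LASSO, Fused LASSO and Nuclear Norm

For $x\sim\mathcal N(0,\Sigma)$, define
$$\omega_n(B)=n^{-1/2}\,\mathbb E\sup\{x^\top\beta:\ \beta^\top\Sigma\beta\le1,\ R(\beta)\le Bn\}.$$

**Corollary 5.** *Take squared loss and $y=x^\top\beta^*+\varepsilon$, with $x\sim\mathcal N(0,\Sigma)$ and $\beta^{*\top}\Sigma\beta^*$ bounded. Let $\varepsilon$ be independent of $x$, with finite variance and a fixed density that is bounded, positive and continuous. The conclusions of Theorem 3 hold in each of the following cases:*

(a) *$R$ is any closed proper convex function minimized at $0$, and $\limsup p/n<1$;*

(b) *$R$ is a seminorm, $p$ is arbitrary, and $\lim_{B\downarrow0}\limsup_n\omega_n(B)=0$.*

No sparsity or rank condition is placed on $\beta^*$. Here are three instances of (b), for any fixed $c>0$.

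- **Norms.** Let $R$ be $\lambda$ times a norm with dual norm $\|\cdot\|_\circ$, and let $\lambda\ge c\sqrt n\,\mathbb E\|x\|_\circ$. Then $\omega_n(B)\le B/c$. For $\Sigma=I$, this covers the nuclear norm on $p_1\times p_2$ matrices with $\lambda\ge c\sqrt{n(p_1+p_2)}$.
- **LASSO.** Let $\Sigma=I$, $p=O(n)$ and $\lambda\ge c\sqrt n$. Soft thresholding $x$ at any level $\tau$ gives $\omega_n(B)\le\tau B/c+[\frac pn\mathbb E(|g|-\tau)_+^2]^{1/2}$, where $g$ is standard normal.
- **Fused LASSO.** Under the same conditions, split $\beta$ into its means on blocks of length $L$ and a remainder. The means contribute $O(L^{-1/2})$ to $\omega_n$. The remainder has $\ell_1$ norm at most $L\sum_l|\beta_{l+1}-\beta_l|$, so the LASSO bound applies to it.

### 7.2 Nonsmooth Losses

A piecewise $C^2$ convex loss has curved points unless it is piecewise linear. In regression, Theorem 2 therefore applies to the Huber loss, and to $|r|+r^2$, with any convex regularizer that is bounded below.

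Curvature cannot simply be dropped. Take $\psi(r)=|r|$, $R=0$ and $p<n$. By Theorem 1(c), the optimal pair is almost surely regular. Each surrogate loss is either linear or freezes its argument. Regularity forces the frozen rows to form an invertible $p\times p$ matrix. By (5), $a_i=\infty$ for each of them, so ALO breaks down on $p$ of the $n$ observations.

### 7.3 Logistic Regression

Let $\psi(r)=\log(1+e^r)$. The analytic functions $1,\ r^2,\ r\psi'(r),\ \psi'(r)^2$ are linearly independent, and $\psi'(r)/r$ is not constant. So none of the determinants in the definition of an anchor vanishes identically, and the anchors form an open set of full measure in $\mathbb R^3$. Theorem 2 applies to any compact subset of it, for every coercive convex regularizer.

## 8 Discussion

Smoothness is not needed for the equivalence of the two approximations. For their accuracy, curvature of the loss on part of the sample can replace strong convexity of the regularizer.

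Our bound is truncated and requires a positive density. It therefore does not contain the untruncated moment bound of [6] for strongly convex problems. The accuracy theorems use the Gaussian reference measure and concern a fixed tuning parameter. They say nothing about losses without anchors, such as the hinge loss, although Theorem 1 covers those losses.

## Appendix A. Primal Dual Equivalence (Proof of Theorem 1)

We use Halkin's implicit function theorem [13]. Suppose $\Psi(z,t)$ is continuous, vanishes at $(z_0,t_0)$, and is differentiable there with $\partial_z\Psi$ invertible. Then $\Psi(z(t),t)=0$ has a solution for $t$ near $t_0$, with $z(t_0)=z_0$, that is differentiable at $t_0$.

**(a)** Since $\operatorname{prox}_{f^*}=I-\operatorname{prox}_f$, the surrogate of $f^*$ exists and has matrix $I-P$. Its subdifferential is thus the inverse of $\partial\tilde f$, which is $\partial(\tilde f)^*$. Both functions take the value $f^*(v)$ at $v$, so they coincide.

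**(b)** For $(\xi,\zeta)\in\mathbb R^p\times\mathbb R^n$, put
$$\beta=\operatorname{prox}_R\xi,\quad s=\xi-\beta,\quad u_j=\operatorname{prox}_{\ell_j}\zeta_j,\quad\theta=u-\zeta.$$
Optimal pairs correspond to the zeros of $\Psi(\xi,\zeta)=(s-X^\top\theta,\ u-X\beta)$. The corresponding map for the surrogate problem is the linearization of $\Psi$. So regularity means that the proximal maps are differentiable and $D\Psi$ is invertible.

Replace $\ell_i$ by $\frac12(t-\cdot)^2$. We claim that the new Jacobian at $t=\hat t_i$ is invertible. A vector in its kernel gives increments with
$$\dot\beta^\top\dot s=\sum_j\dot\theta_j\dot u_j.$$
By monotonicity, the left side is nonnegative and each term on the right is nonpositive. So all terms vanish. As $\dot\theta_i=-\dot u_i$, both are zero. The same increments then lie in the kernel of the original $D\Psi$, so they all vanish. This proves the claim.

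By Halkin's theorem, $q_i'(\hat t_i)$ exists and can be computed from the surrogate problem. There, moving $x_i^\top\beta$ by $\tau$ changes the objective without observation $i$ by $\hat\theta_i\tau+\tau^2/(2a_i^{\mathrm P})$, after minimizing over the other directions. If $a_i^{\mathrm P}=0$, only $\tau=0$ is feasible. Adding $\frac12(t-\hat u_i-\tau)^2$ and minimizing over $\tau$ gives $q_i'(\hat t_i)=1/(1+a_i^{\mathrm P})$.

**(c)** Keep the same coordinates and put $\Psi=(\lambda s-X^\top\theta,\ u-X\beta)$. The map $\xi\mapsto\beta+\lambda s$ is bi-Lipschitz. So whenever $R$ has a surrogate at $(\beta,s)$, $\lambda R$ has the surrogate $\lambda\tilde R$ at $(\beta,\lambda s)$.

Fix indices $j,l$. Let $\pi\in\mathbb R^{n+p}$ consist of $\lambda$ and the entries of $X$ in row $j$ or column $l$. Hold the other entries fixed. Then $\Psi$ is affine in $\pi$.

Its linear part is invertible on the open set $\{\theta_j\beta_l\,s^\top\beta\ne0\}$. Indeed, suppose $\dot\lambda s=\dot X^\top\theta$ and $\dot X\beta=0$. Multiplying the first equation by $\beta$ gives $\dot\lambda=0$. The second shows that $\dot X$ vanishes outside row $j$. The first then gives $\dot X=0$.

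On this open set, $\Psi=0$ is therefore equivalent to $\pi=\Lambda(\xi,\zeta)$, with $\Lambda$ locally Lipschitz. Consider the points at which a proximal map is not differentiable or $D\Lambda$ is singular. By Rademacher's theorem and the area formula, their image under $\Lambda$ is null. At all other points,
$$\partial_{(\xi,\zeta)}\Psi=-\partial_\pi\Psi\;D\Lambda$$
is invertible. An optimal pair with $\theta^\top X\beta=\lambda s^\top\beta\ne0$ lies in the open set for some $j,l$. The exceptional parameters form a projection of a Borel set, hence a Lebesgue measurable set. Fubini's theorem gives the first statement.

For the second, use $r_j=\operatorname{prox}_\psi\zeta_j$, $\theta=\zeta-r$ and $\Psi=(s-X^\top\theta,\ y-r-X\beta)$. Take $\pi=(x_j,y)$. The linear part is invertible when $\theta_j\ne0$, and the same argument applies. ∎

## Appendix B. Accuracy (Proofs of Theorems 2 and 3)

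### B.1 Stability

Let $F$ be the lower semicontinuous hull of $u\mapsto\inf\{R(\beta):X\beta=u\}$. It is convex and bounded below, and it is coercive if $R$ is. As the losses are continuous, our infima over $\beta$ equal the corresponding infima over $u$, with $F$ in place of $R$.

A *state* is a pair $(u,\theta)$ with $\theta\in\partial F(u)$. We write $r=y-u$, and call the state *fitted at $j$* if $\theta_j\in\partial\psi(r_j)$. By (2), $(\hat u,\hat\theta)$ is a state fitted at every $j$.

**Lemma 1.** *For $S\subset\{1,\dots,n\}$ and $w\in\mathbb R^S$, there is a state fitted outside $S$ with $u_S+\theta_S=w$. The vector $Q(w)=\theta_S$ is unique, and $Q$ is the 1-Lipschitz gradient of a convex function.*

*Let $I$ be a compact interval of curved points. For $j\notin S$, the projection $b_j(w)$ of $r_j$ onto $I$ is also unique, and*
$$\sum_{j\notin S}\big(b_j(w)-b_j(w')\big)^2\le C_I|w-w'|^2.\tag{7}$$

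*Proof.* The function $\frac12|w-u_S|^2+\sum_{j\notin S}\psi(y_j-u_j)+F(u)$ is coercive, and its optimality conditions describe the required states. Its minimum is a Moreau envelope in $w$, with gradient $w-u_S=\theta_S$.

For two such states, monotonicity of $\partial F$ gives
$$\sum_{j\notin S}\Delta\theta_j\,\Delta r_j\le\Delta\theta_S^\top\Delta u_S\le\tfrac14|\Delta w|^2.$$
Each term on the left is at least $(\min_I\psi'')(\Delta b_j)^2$. This proves (7). Taking $w=w'$ proves uniqueness of $b_j$. ∎

For $S=\{i\}$ we have $Q=q_i$.

### B.2 Rotating a Few Rows

Put $m=k+1\in\{2,4\}$. We may assume $n\ge2m$. Let $\Theta$ bound the subgradients of $\psi$ on $[-K,K]$, and fix
$$T\ge2K+(K+1)\Theta+1.$$
Fix an anchor $(r_2^\circ,\dots,r_m^\circ)$. Choose compact intervals $I_j$ of curved points, with $r_j^\circ$ in the interior of $I_j$. In classification, take them so small that
$$(r_2,r_3,r_4)\mapsto\sum_j\gamma(r_j)\gamma(r_j)^\top\quad\text{is bi-Lipschitz on }I_2\times I_3\times I_4.\tag{8}$$
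The inverse function theorem allows this. Constants below depend only on $\psi,M,K,T$ and the anchor.

**Change of measure.** Let $X^\circ$ have $m$ independent $\mathcal N(0,\Sigma)$ rows, independent of the observations $j>m$. Let $\chi$ be the indicator that every row of $X^\circ$ has $N\le mK$. For a function $\Phi\ge0$ of the data, write $\Phi(OX^\circ,y)$ for its value when the first $m$ rows are $OX^\circ$ and their responses are $y\in\mathbb R^m$. Here $O\in SO(m)$, and $dO$ denotes Haar measure.

The matrix $OX^\circ$ has the same law as $X^\circ$. If all its rows have $N\le K$, then $\chi=1$. If $\chi=1$, then all its rows have $N\le m^2K$. Assumption 1 thus gives two comparisons. First, if $\Phi$ vanishes unless $N(x_j),|y_j|\le K$ for all $j\le m$, then
$$\mathbb E\Phi\le C\,\mathbb E\Big[\chi\iint\Phi(OX^\circ,y)\,dO\,\nu^m(dy)\Big].\tag{9}$$
Second, for every $\Phi\ge0$, every $O$ and every $L$,
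$$\mathbb E\Big[\chi\int_{[-L,L]^m}\Phi(OX^\circ,y)\,\nu^m(dy)\Big]\le C_L\,\mathbb E\Phi.\tag{10}$$

**The Jacobian.** From now on, $Q:\mathbb R^m\to\mathbb R^m$ is the map of Lemma 1 for $S=\{1,\dots,m\}$ and rows $X^\circ$. It does not depend on $y_1,\dots,y_m$. Where it is differentiable, write
$$J=DQ=fI+J_0,\qquad f=\operatorname{tr}J/m.$$
The matrix $J$ is symmetric, with $0\preceq J\preceq I$. Let $Z(w)$ be the $m\times2$ matrix with columns $w-Q(w)$ and $Q(w)$. It is 1-Lipschitz, since $Q$ is firmly nonexpansive.

Rotating the rows rotates the states. So, for rows $OX^\circ$, the states fitted outside $S$ have first $m$ coordinates
$$[u_S,\theta_S]=OZ(w),\qquad w=O^\top(u_S+\theta_S),\tag{11}$$
and every $w$ occurs.

**Localization.** Call such a state *admissible* if $|u_1|,|\theta_1|\le4T$ and, for $2\le j\le m$, it is fitted at $j$ with $|y_j|\le K$ and $|r_j-r_j^\circ|\le2\eta$.

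Let $\mathcal Z$ be the deterministic compact set of all matrices $O^\top Z$ such that the first row of $Z$ lies in $[-4T,4T]^2$ and, for $j\ge2$, row $j$ is $(y_j-r_j^\circ,\psi'(r_j^\circ))$ for some $y_j\in[-K,K]\cap\operatorname{supp}\nu$. Define
$$G=\{w:\operatorname{dist}(Z(w),\mathcal Z)\le2\delta\},\qquad G'=\{w:\operatorname{dist}(Z(w),\mathcal Z)\le\delta\},\qquad\mathcal D^2=\int_G|J_0|^2.$$
On $G$, both $w$ and $Q(w)$ are bounded by a constant. The set $G$ contains the $\delta$-ball about each point of $G'$.

We choose $\delta$ in Lemma 2. We then take $\eta$ so small that $[r_j^\circ-2\eta,r_j^\circ+2\eta]\subset\operatorname{int}I_j$ and every admissible state has $w\in G'$.

**Lemma 2.** *For a sufficiently small constant $\delta>0$, $\mathbb E[\chi\mathcal D^2]\le C/n$.*

*Proof.* Take $I=I_j$ for some $j$. Apply Lemma 1 with free responses $t\in\mathbb R^{m-1}$ for the first $m-1$ observations. By (7), $\sum_{l\ge m}|\nabla b_l(t)|^2\le C$ almost everywhere. Exchangeability gives
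$$\mathbb E\int_{|t|\le L}|\nabla b_m(t)|^2\,dt\le C_L/n.\tag{12}$$

We now express $\nabla b_m$ through $J$. Extend the inverse of $\psi'|_I$ to a $C^1$ function $h$ on $\mathbb R$, with $h'$ between two positive constants. For a unit vector $e\in\mathbb R^m$, let $O(e)\in SO(m)$ have last row $e^\top$ and depend smoothly on $e$. Complex or quaternion multiplication provides such a choice. Use the rows $O(e)X^\circ$, and consider the following equation in $s$:
$$y_m=s-e^\top Q(w)+h(e^\top Q(w)),\qquad w=O(e)^\top(t,s).\tag{13}$$
The slope of $e^\top Q(w)$ in $s$ lies in $[0,1]$. So the right side increases in $s$ at a rate between two positive constants, and there is a unique solution $w=w(e,t,y_m)$. The solution is Lipschitz in $(t,y_m)$. It is jointly Lipschitz in $(e,t,y_m)$ on the set where it belongs to $G$.

Suppose the open condition $e^\top Q(w)\in\psi'(\operatorname{int}I)$ holds. Then (13) says that the state (11) is fitted at $m$, and $b_m(t)=h(e^\top Q(w))$. If $Q$ is differentiable at $w$, implicit differentiation gives
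$$|\nabla b_m(t)|^2=\Big(\frac{h'}{1+(h'-1)e^\top Je}\Big)^2\,\Gamma(J,e)\ge c\,\Gamma(J,e),\qquad\Gamma(J,e)=|Je-(e^\top Je)e|^2.$$
Put $\Gamma=0$ where $Q$ is not differentiable. If also $w\in G$, then $t$ and $y_m$ are bounded. So (10) and (12) yield
$$\mathbb E\Big[\chi\iiint\mathbf 1\{w\in G,\ e^\top Q(w)\in\psi'(\operatorname{int}I)\}\,\Gamma(J(w),e)\,dt\,\nu(dy_m)\,de\Big]\le C/n.\tag{14}$$
It remains to bound the triple integral, summed over the intervals $I_j$, from below by $c\mathcal D^2$.

*Regression.* For fixed $e$, the map $(t,y_2)\mapsto w$ is Lipschitz and onto. By the area formula, the triple integral is at least
$$c\int_G\int\mathbf 1\{e^\top Q(w)\in\psi'(\operatorname{int}I)\}\,\Gamma(J(w),e)\,de\,dw.$$
Let $\theta^\circ=\psi'(r_2^\circ)$. Choose $\delta$ so that $3\delta<|\theta^\circ|$ and $\psi'(\operatorname{int}I)$ contains the $3\delta$-neighborhood of $\theta^\circ$. On $G$ we have $|\theta^\circ|-2\delta\le|Q(w)|\le C$. So the indicator equals one on an arc of length at least $c$.

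In terms of the angle $\vartheta$ of $e$, we have $\Gamma(J,e)=\frac12|J_0|^2\sin^2(2\vartheta-\vartheta_0)$ for some $\vartheta_0$. Its integral over that arc is at least $c|J_0|^2$.

*Classification.* Here $y_4=0$. Apply the coarea formula to the Lipschitz map $(e,t)\mapsto w$, from a subset of $S^3\times\mathbb R^3$ to $G$. The relevant part of the fiber over $w$ projects bijectively, and 1-Lipschitzly, onto
$$\mathcal S_j(w)=\{e\in S^3:Z(w)^\top e\in\gamma(\operatorname{int}I_j)\}.$$
So the triple integral is at least $c\int_G\int_{\mathcal S_j(w)}\Gamma\,d\mathcal H^2\,dw$, where $\mathcal H^2$ is Hausdorff measure.

For $Z\in\mathcal Z$ we have $Z^\top Z\succeq\sum_j\gamma(r_j^\circ)\gamma(r_j^\circ)^\top$, and any two of these vectors span $\mathbb R^2$. Hence
$$v(r)=Z(Z^\top Z)^{-1}\gamma(r)$$
has norm strictly between zero and one at each $r_j^\circ$. For small $\delta$, this holds uniformly over $\operatorname{dist}(Z,\mathcal Z)\le2\delta$ and $|r-r_j^\circ|\le\delta$.

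Thus $\mathcal S_j$ contains all the points
$$e(r,z)=v(r)+\sqrt{1-|v(r)|^2}\,z,\qquad|r-r_j^\circ|\le\delta,$$
where $z$ runs over the unit circle of $(\operatorname{range}Z)^\perp$. Both $r$ and $z$ are Lipschitz functions of $e$, so
$$\sum_j\int_{\mathcal S_j}\Gamma\,d\mathcal H^2\ge c\sum_j\iint\Gamma(J_0,e(r,z))\,dr\,dz.$$

The right side vanishes only if every $e(r,z)$ is an eigenvector of $J_0$. For fixed $r$ these vectors form a connected set, so they share an eigenvalue. They span $(\operatorname{range}Z)^\perp\oplus\mathbb Rv(r)$, so this eigenvalue is the same for all $r$. As $v(r_2^\circ)$ and $v(r_3^\circ)$ span $\operatorname{range}Z$, the matrix $J_0$ is scalar, hence zero. By compactness in $Z$ and homogeneity in $J_0$, the right side is at least $c|J_0|^2$. ∎

Lemma 2 controls $J$ at Lebesgue-typical points. The next lemma shows that the fitted point is typical.

**Lemma 3.** *Fix $X^\circ$ and the observations $j>m$. Give observation 1 the loss $\psi_1(y_1-\cdot)$, where $(\psi_1,\nu_1)$ is either $(\psi,\nu)$ or $(r^2/2,\text{Lebesgue measure})$. On a set $\mathcal P$ of parameters $(O,y)$ with $|y_1|\le T$, choose measurably an admissible state that is also fitted at 1 for $\psi_1$. Define $w$ by (11). Then, for every Borel $g\ge0$,*
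$$\int_{\mathcal P}g(w)\,dO\,\nu_1(dy_1)\,\nu^k(dy_2\cdots dy_m)\le C\int_{G'}g.$$

*Proof.* It suffices to bound the measure of $\{w\in B\}$ by $C|B|$, for Borel $B\subset G'$. The variable $\zeta=r_1+\theta_1$ is bounded. Both $r_1=\operatorname{prox}_{\psi_1}\zeta$ and $\theta_1=\zeta-r_1$ are Lipschitz in $\zeta$. All Lipschitz statements below refer to the set of pairs $(w,\zeta)$ that occur.

*Regression.* The number $\theta_2$ has a fixed sign and is bounded away from zero. Since $\theta_2^2=|Q(w)|^2-\theta_1^2$, it is Lipschitz in $(w,\zeta)$. So is $O$, the unique planar rotation taking $Q(w)$ to $(\theta_1,\theta_2)$. So are
$$u_S=O(w-Q(w)),\qquad y_1=u_1+r_1,\qquad y_2=u_2+h(\theta_2).$$
The parameters with $w\in B$ therefore lie in a Lipschitz image of a subset of $B\times[-C,C]$. Their three-dimensional measure is at most $C|B|$.

*Classification.* Fix $y_1$. The vector $z_1=(y_1-r_1,\theta_1)^\top$ is Lipschitz in $\zeta$, and (11) gives
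$$\sum_{j=2}^4\gamma(r_j)\gamma(r_j)^\top=Z(w)^\top Z(w)-z_1z_1^\top.$$
By (8), the matrix $[u_S,\theta_S]=OZ(w)$ is Lipschitz in $(w,\zeta)$.

If $(w,\zeta)$ ranges over a cube of side $\tau\le1$ in $\mathbb R^5$, the corresponding rotations thus satisfy $|OZ_0-Z_1|\le C\tau$. Here $Z_0$ and $Z_1$ are fixed $4\times2$ matrices, and the singular values of $Z_0$ are bounded below. Orthonormal 2-frames in $\mathbb R^4$ form a five-dimensional homogeneous space, so these rotations have Haar measure at most $C\tau^5$. Cover $B\times[-C,C]$ by cubes and then integrate over $y_1$. ∎

### B.3 A Nearly Scalar Hessian Is Nearly Constant

**Lemma 4.** *Let $\phi$ be a fixed smooth probability density supported in the $\delta$-ball, and put $\bar f=\phi*f$. Then*
$$\|f-\bar f\|_{L^2(G')}+\sup_{G'}|\nabla\bar f|\le C\mathcal D.$$

*Proof.* Since $J$ is a Hessian, $\operatorname{div}J=\nabla\operatorname{tr}J$ in distributions. Equivalently,
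$$(m-1)\nabla f=\operatorname{div}J_0.$$
Convolving with $\phi$ and applying Cauchy–Schwarz bounds $\nabla\bar f$ on $G'$.

Put $Y(w)=w\phi(w)$, $\phi_s=s^{-m}\phi(\cdot/s)$ and $Y_s=s^{-m}Y(\cdot/s)$. Then $\partial_s\phi_s=-\operatorname{div}Y_s$, so
$$\phi_\tau*f-\bar f=\frac1{m-1}\sum_{a,b}\int_\tau^1(\partial_bY_{s,a})*(J_0)_{ab}\,ds.$$
On $G'$ we may replace $J_0$ by $J_0\mathbf 1_G$. The Fourier multipliers of the operators on the right are bounded by
$$C\int_0^\infty|\xi|\,|\hat Y(s\xi)|\,ds\le C,$$
because $\hat Y$ decays rapidly. Apply Plancherel's theorem and let $\tau\downarrow0$. ∎

### B.4 Proof of Theorem 2

Define
$$\Xi_i=\int_{-T}^T\big(q_i'(t)-q_i'(\hat t_i)\big)^2\,dt\le2T,$$
with $\Xi_i=2T$ if $q_i'(\hat t_i)$ does not exist.

*Step 1: one group of observations.* Consider the states of Lemma 1 in which observation 1 alone has a free response $t$. At $t=\hat t_1$, one such state is $(\hat u,\hat\theta)$. Let $\mathcal E$ be the event that $1,\dots,m\in\mathcal B$ and
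$$|r_j(t)-r_j^\circ|\le2\eta\qquad\text{for all }|t|\le T,\ 2\le j\le m.$$
This condition depends only on the projections $b_j(t)$ of $r_j(t)$ onto $I_j$, so it does not depend on the choice of states.

On $\mathcal E$ we have $|\hat t_1|<T$ and $|q_1(t)|\le3T$ for $|t|\le T$. So these states are admissible. Their first $m$ coordinates are Lipschitz in $t$, by Lemma 1. For rows $OX^\circ$, they define through (11) a $C$-Lipschitz path $w(t)$ in $G'$. Write $\hat w=w(\hat t_1)$.

Suppose that $|t|<T$ and that $Q$ is differentiable at $w(t)$. Put $A=OJ(w(t))O^\top$. Every limit point $v$ of the difference quotients of $Ow(\cdot)$ at $t$ satisfies $|v|\le C$ and
$$v_1=1,\qquad(v-Av)_j=-(Av)_j/\psi''(r_j)\quad(j\ge2).$$
This system has at most one solution. Indeed, the difference $z$ of two solutions satisfies
$$0\le(Az)^\top(z-Az)=-(Az)_1^2-\sum_{j\ge2}(Az)_j^2/\psi''(r_j).$$
So $Az=0$, and then $z=0$. Hence $q_1'(t)=(Av)_1$ exists, and
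$$|q_1'(t)-f(w(t))|\le C|J_0(w(t))|.\tag{15}$$

Put $g=|f-\bar f|+|J_0|$ where $Q$ is differentiable, and $g=\infty$ on the remaining null set. Lemma 4 gives $\int_{G'}g^2\le C\mathcal D^2$. Integrating $\nabla\bar f$ along the path gives $|\bar f(w(t))-\bar f(\hat w)|\le C\mathcal D$. So, on $\mathcal E$,
$$\Xi_1\le C\Big(\int_{-T}^Tg(w(t))^2\,dt+g(\hat w)^2+\mathcal D^2\Big).$$

Integrate over the parameters $(O,y)$ for which $\mathcal E$ holds. For the first term, use Lemma 3 with squared loss and response $t$; the original $y_1$ contributes only the factor $\nu([-K,K])$. For the second term, use Lemma 3 with $\psi_1=\psi$. Each integral is at most $C\mathcal D^2$. Now (9) and Lemma 2 give
$$\mathbb E\big[\mathbf 1_{\mathcal E}\big(\Xi_1+|J_0(\hat w)|^2\big)\big]\le C/n.\tag{16}$$
They also show that $Q$ is almost surely differentiable at $\hat w$ on $\mathcal E$. The quantities $f(\hat w)$ and $|J_0(\hat w)|$ are unchanged by rotations, so they are functions of the data alone.

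*Step 2: averaging over groups.* Cover $\mathcal A$ by finitely many cubes, each centered at an anchor and having that anchor's $\eta$ as its half-width. For each interval $I$ involved, (7) gives, when $1\in\mathcal B$,
$$\sum_{j\ne1}\sup_{|t|\le T}\big(b_j(t)-b_j(\hat t_1)\big)^2\le2T\int_{-T}^T\sum_{j\ne1}b_j'(t)^2\,dt\le C.$$
So at most $C$ of the $b_j$ move by more than $\eta$.

The tuples counted by $\hat\kappa$ have distinct entries. When $1\in\mathcal B$, all but $Cn^{k-1}$ of them therefore avoid index 1 and satisfy the event $\mathcal E$ of some cube, with the tuple in place of $(2,\dots,m)$. Summing (16) over tuples and cubes, and using $\Xi_1\le2T$ for the exceptions, we obtain
$$\mathbb E[\hat\kappa\,\mathbf 1\{i\in\mathcal B\}\,\Xi_i]\le C/n\tag{17}$$
for $i=1$, and likewise for every $i$.

*Step 3: the Newton step.* Let $i\in\mathcal B$ and $a_i\le K$. Then $q_i'(\hat t_i)\ge1/(1+K)$ and $|\tilde y^{/i}|\le T-1$. By Cauchy–Schwarz,
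$$|q_i(t)-q_i'(\hat t_i)(t-\tilde y^{/i})|\le\sqrt{2T\Xi_i}\qquad(|t|\le T).$$
Put $\tau=(1+K)\sqrt{2T\Xi_i}$. If $\tau<1$, this bound and monotonicity show that $q_i$ is positive to the right of $\tilde y^{/i}+\tau$ and negative to the left of $\tilde y^{/i}-\tau$. By (3), $|\tilde y^{/i}-\hat y^{/i}|\le\tau$. In all cases,
$$\min\{1,(\tilde y^{/i}-\hat y^{/i})^2\}\le C\,\Xi_i.$$
Together with (17), this proves (6). ∎

### B.5 Proof of Theorem 3

We first show that on $\mathcal E$, whenever the derivatives exist,
$$q_2'(\hat t_2)\le4\|J(\hat w)\|\le4mf(\hat w).\tag{18}$$
Take $O=I$. Since $q_2'\le1$, we may assume $\|J\|\le1/2$. Apply Halkin's theorem to $w-Q(w)$. For small $\tau$, it gives a state $(u^\tau,\theta^\tau)$ fitted outside $S=\{1,\dots,m\}$, with
$$u^\tau_S=\hat u_S+\tau e_2,\qquad\theta_2^\tau=\hat\theta_2+\tau[J(I-J)^{-1}]_{22}+o(\tau),$$
where $e_2$ is the second coordinate vector. The convex function $F(u)+\sum_{j>m}\psi(y_j-u_j)$ has subgradient $(\theta^\tau_S,0)$ at $u^\tau$. Using $u^\tau$ as a trial point therefore gives
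$$V_2(\hat t_2+\tau)-V_2(\hat t_2)\le\tau\theta_2^\tau\le\tau\hat\theta_2+2\|J\|\tau^2+o(\tau^2).$$
The left side equals $\tau\hat\theta_2+\frac12q_2'(\hat t_2)\tau^2+o(\tau^2)$. This proves (18).

Fix $\alpha>0$, and take $\mathcal A,K,\kappa_0$ from (ii). Enlarge $K$ so that $\mathbb P(1\notin\mathcal B)\le\alpha$; this can only increase $\hat\kappa$. Choose $T$ so large that $\mathbb P(|\hat y^{/1}|>T)\le\alpha\kappa_0$. Outside an event of probability $4\alpha+o(1)$, we then have $\hat\kappa\ge\kappa_0$, $1\in\mathcal B$, and at most $n\kappa_0/2$ indices $j$ with $|\hat y^{/j}|>T$.

Fix a small $c_1>0$. By (16), (17), Markov's inequality and Step 2, outside a further event of probability $o(1)$ some tuple counted by $\hat\kappa$ has all of the following properties:

- its event $\mathcal E$ holds, and $|J_0(\hat w)|\le c_1$;
- its first index $j$ satisfies $\Xi_j\le c_1$ and $|\hat y^{/j}|\le T$.

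Since $\mathcal A$ is compact, $|\hat\theta_j|\ge c_0$ for a constant $c_0>0$. By (3),
$$c_0\le|q_j(\hat t_j)-q_j(\hat y^{/j})|\le2Tq_j'(\hat t_j)+\sqrt{2Tc_1}.$$
For $c_1$ small enough, (15) and (18) now give
$$q_1'(\hat t_1)\ge\frac{c_0}{16mT}-Cc_1\ge\frac{c_0}{32mT}.$$
As $\alpha$ was arbitrary, $a_1=O_P(1)$.

Theorem 2 with a large $K$, exchangeability and Markov's inequality now give $\tilde y^{/1}-\hat y^{/1}=O_P(n^{-1/2})$. Finally,
$$\mathbb E|\mathrm{alo}-\mathrm{loo}|\le\mathbb E|d(y_1,\tilde y^{/1})-d(y_1,\hat y^{/1})|\to0,$$
by (i) and the boundedness and continuity of $d$. ∎

## Appendix C. Proofs of Proposition 4 and Corollary 5

### C.1 Proof of Proposition 4

Let $R_h$ be the sum, over coordinates, of the piecewise linear interpolant of $n\beta_l^2/2$ on the grid $h\mathbb Z$. Fix $n$ and let $h\downarrow0$. Then $R_h\to n|\beta|^2/2$ uniformly, so the full and leave-one-out fits converge to the ridge fits. Put
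$$H=X(X^\top X+nI)^{-1}X^\top,\qquad r=(I-H)y.$$
The limiting leave-one-out residual is $r_i/(1-H_{ii})$.

Let $A$ be the set of coordinates of $\hat\beta$ off the grid. Let $H^A$ be the projection onto the span of the corresponding columns $X_A$. Almost surely, $q_i'(\hat t_i)=1-H_{ii}^A$. So the ALO residual is $\hat r_i/(1-H_{ii}^A)$.

Condition on a design for which the eigenvalues of $L=X^\top X/n$ lie in $[c,C]$ and all least-squares leverages are at most $3/4$. These conditions hold with probability tending to one, and they imply $a_i\le3$.

The relation $X^\top y\in X^\top X\hat\beta+\partial R_h(\hat\beta)$ shows that $A$ is a periodic function of $X^\top y/h$, with period lattice $(X^\top X+nI)\mathbb Z^p$. Each set $A$ occupies one parallelepiped per period, of volume $n^p\det L_{AA}$.

Since $X^\top y$ has a density, the Riemann–Lebesgue lemma for periodic functions applies. It shows that $A$ becomes independent of $y$ as $h\downarrow0$, with probabilities proportional to $\det L_{AA}$. In this limit,
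$$\mathbb Ez^{\#A}=\frac{\det(I+zL)}{\det(I+L)}.$$
So $\#A$ is a sum of independent Bernoulli variables, with mean $\operatorname{tr}H$ and variance at least $cn$. As $\operatorname{tr}H^A=\#A$,
$$\mathbb E\,\frac1n\sum_i(H_{ii}^A-H_{ii})^2\ge\frac{\operatorname{Var}(\#A)}{n^2}\ge\frac cn.$$

The Gaussian variable $r_i$ has variance in $[1/16,1]$, and $|\mathbb E(y_i\mid r_i)|\le4|r_i|$. Hence the event $\{1<r_i<2,\ |y_i|<10\}$ has probability at least $c$. Apply Gaussian concentration to the average of Lipschitz minorants of these indicators. It shows that the limiting $\hat\kappa$ is at least $c$ with probability tending to one.

On these events, which depend only on $y$, we have $i\in\mathcal B$ for small $h$, and the limiting error is
$$|r_i|\,\Big|\frac1{1-H_{ii}^A}-\frac1{1-H_{ii}}\Big|\ge|H_{ii}^A-H_{ii}|.$$
By Fatou's lemma, the lower limit of the left side of (6) as $h\downarrow0$ is at least $c/n$. Choose $h$ small enough. ∎

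### C.2 Proof of Corollary 5

We verify (i) and (ii) of Theorem 3, with $N(x)=|x^\top\beta^*|$. Write $|\beta|_\Sigma^2=\beta^\top\Sigma\beta$, and normalize $R(0)=0$.

*Condition (i).* Comparison with $\beta=0$ gives
$$|\hat r|\le|y|,\qquad|X\hat\beta|\le2|y|,\qquad R(\hat\beta)\le|y|^2/2.$$
So $\hat r_1=O_P(1)$ by exchangeability.

Gordon's theorem [14] states that, for $\mathcal T\subset\{|\beta|_\Sigma=1\}$, with probability at least $1-e^{-\tau^2/2}$,
$$\inf_{\mathcal T}|X\beta|\ge\sqrt{n-1}-\mathbb E\sup_{\mathcal T}x^\top\beta-\tau.$$
In case (a), take the whole sphere. In case (b), take its intersection with $\{R\le Bn\}$, where $\limsup\omega_n(B)<1/2$. Then either $|\hat\beta|_\Sigma\le|y|^2/(2Bn)$ or $\hat\beta/|\hat\beta|_\Sigma\in\mathcal T$.

In both cases $|\hat\beta|_\Sigma=O_P(1)$. The same argument bounds all leave-1-out minimizers at once. They form a set that does not depend on $x_1$, and the difference $b$ of any two is annihilated by the other $n-1$ rows. In case (a), this forces $b=0$.

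In case (b), let $\mathcal K$ be the set of these differences. It is symmetric and convex, and $R\le|y_{-1}|^2$ on it. For the bound on $\hat y^{/1}$, we use the usual convention that the leave-1-out fit is computed without observation 1; this matters only if $\mathcal K\ne\{0\}$. Then $\hat\beta^{/1}$ is independent of $x_1$, and $\hat y^{/1}=O_P(1)$.

*Condition (ii).* Every nonzero point is an anchor. By (i), the expected fraction of indices outside $\mathcal B$ is small for large $K$. It therefore suffices to find, with probability close to one, a fixed positive fraction of residuals bounded away from zero.

In case (a), let $\Pi$ project onto $(\operatorname{range}X)^\perp$. The residual is a firmly nonexpansive function of $y$, and $\Pi\hat r=\Pi y$. Hence $q_1'\ge\Pi_{11}$ almost everywhere. Given $X$ and the other responses, the bounded noise density gives
$$\mathbb P(|\hat r_1|\le\tau\mid X,y_2,\dots,y_n)\le C\tau/\Pi_{11}.$$
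Since $\Pi_{11}=1-p/n+o_P(1)$, Markov's inequality finishes this case.

In case (b), put $s=n^{-1}\sum_j|\hat r_j|$. Homogeneity of $R$ and (2) give, for every $L>0$,
$$R(\hat\beta)=\hat r^\top X\hat\beta\le\hat r^\top y\le Lns+|y|\Big(\sum_jy_j^2\mathbf 1\{|y_j|>L\}\Big)^{1/2}.$$
The variables $y_j^2$ are uniformly integrable. So, for any $\alpha,B>0$, there is an $s_0>0$ such that, with probability at least $1-\alpha$,
$$s\le s_0\quad\Longrightarrow\quad R(\hat\beta)\le Bn.$$

Let $v_j=\operatorname{sign}(\varepsilon_j-\operatorname{median}\varepsilon)$. Then $v^\top y/n\to\mu>0$ in probability, and $X^\top v\sim\mathcal N(0,n\Sigma)$. Choose $W$ with $\mathbb P(|\hat\beta|_\Sigma>W)\le\alpha$. The variable
$$\sup\{v^\top X\beta:\ |\beta|_\Sigma\le W,\ R(\beta)\le Bn\}$$
has mean $nW\omega_n(B/W)$. For small $B$ and large $n$, it is at most $\mu n/4$ with probability at least $1-\alpha$.

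On the other hand, $v^\top X\hat\beta\ge v^\top y-ns$. Therefore $s\ge s_1:=\min(s_0,\mu/4)$ with probability at least $1-3\alpha-o(1)$. Also $|\hat r|^2\le|y|^2\le Cn$ with probability tending to one. By Cauchy–Schwarz, at least a fraction $s_1^2/(4C)$ of the residuals then satisfy $|\hat r_j|\ge s_1/2$. This proves (ii). ∎
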